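# Point Forecasts Determine the Law: Identifiability of Function-Valued Processes from their $L^2$-Optimal Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a function-valued process is encoded in its $L^2$-optimal predictor, the object that the Operator Neural Jump ODE (Krach et al., 2026) learns from noise-free point observations. For a scalar process the answer is very little, since all martingales with a given starting value share one predictor. For non-degenerate Itô processes with continuously differentiable curves, we prove that the predictor determines the entire law, including any hidden stochastic volatility. There is exactly one exception: if the process is a Gaussian process whose fluctuations are multiplied by one independent random constant, the law of that constant is lost. No Markov property, stationarity or parametric form is assumed, and one observation point per observation time suffices. Outside the exception, the squared forecasting error is therefore a strictly proper scoring rule for the law of the process.

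## 1 Introduction

A forecast of a yield curve or a volatility surface is rarely the final goal. Pricing, hedging and risk management also need the distribution around the forecast, and usually the joint law of the future curves. Point forecasting and learning this law are normally regarded as two different tasks.

Neural Jump ODEs (NJ-ODEs; Herrera et al., 2021; Krach et al., 2022) solve the first task by learning the conditional expectation given irregular past observations. The Operator NJ-ODE (O-NJ-ODE) of Krach et al. (2026) does so for function-valued processes observed at finitely many random points. Its authors motivate this target as a way to avoid the harder problem of learning the dynamics. For scalar or completely observed processes the gap between the two is indeed wide, because the predictor of a martingale reveals nothing about its volatility. Accordingly, Crowell et al. (2025) obtain a generative model from NJ-ODEs by training a second network on squared increments.

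We show that in the function-valued setting this gap closes. Two processes have the same optimal predictor if and only if they have the same law, or are scale mixtures of the same Gaussian process (Theorem 4.1). Only first moments are used, and only predictions of the future from the past.

The closest earlier results characterize processes whose regressions are *linear*. Hardin (1982) obtains Gaussian scale mixtures when all regressions within the linear span of a process are linear. The theory of harnesses treats linear two-sided regressions of scalar processes (Williams, 1973; Mansuy & Yor, 2005), and other characterizations also prescribe conditional variances (Bryc, 1995). Kirchner & Bolin (2022) determine when two covariance models give asymptotically equivalent linear predictors, and a free scale factor appears there too. Under Gaussian observation noise of known variance, Tweedie's formula recovers a law from its posterior mean (Robbins, 1956; Efron, 2011). In our setting the predictor is an arbitrary nonlinear map, there is no observation noise, and the volatility is unknown and random.

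The proof moves an observation point in two ways. If it moves by $\sqrt h$ in space during a time $h$, it sees the slope of the curve in Gaussian noise, which makes Tweedie's formula available. If it moves in space alone, it follows the conditional quantiles, which carries this local information to every other point.

### 1.1 Outline of the Paper

Section 2 fixes the setting and the assumptions. Section 3 constructs the limiting observations used in the proof. Section 4 contains the main theorem, its proof and its consequences for the O-NJ-ODE. Section 5 gives examples.

## 2 Problem Setting

### 2.1 Technical Background and Observation Framework

Let $T>0$ and let $\Xi\subset\mathbb R^d$, $d\ge1$, be bounded, open and convex. We consider continuous adapted processes $X$ with values in $C^1(\overline\Xi,\mathbb R)$, on filtered probability spaces satisfying the usual conditions.

A *configuration* $I$ is a finite, possibly empty, tuple of distinct points of $(0,T]\times\Xi$, and $X_I$ is the vector of values of $X$ at these points. For $t$ later than all times in $I$, the *optimal predictor* is
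$$F(t,\xi,I,x)=\mathbb E[X_t(\xi)\mid X_I=x].$$

As in Krach et al. (2026), a path is observed at random times $0=t_0<\dots<t_{n-1}$, and at time $t_k$ at $J_k\ge1$ random sites $\xi^k_j$. Let $\eta_k$ be a forecast of $X_{t_k}$ based on the earlier observations. We set
$$\Psi(\eta)=\mathbb E\Big[\frac1n\sum_{k=1}^{n-1}\frac1{J_k}\sum_{j=1}^{J_k}\big|X_{t_k}(\xi_j^k)-\eta_k(\xi^k_j)\big|^2\Big],\qquad d_k(\eta,\eta')=\mathbb E\big[\mathbb 1_{\{n>k\}}|\eta_k(\xi^k_1)-\eta'_k(\xi^k_1)|\big].$$
Up to normalization and the term at time zero, these are the left-limit parts of the objective and of the pseudo-metrics of that paper. Its Theorems 4.1 and 4.4 state that, under its assumptions, trained O-NJ-ODEs converge to $F$ in every $d_k$.

We write $\phi_v$ for the $N(0,v)$ density. A polynomial is *multi-affine* if it is affine in each variable separately. Conditional statements refer to regular conditional laws and hold almost surely. When a parameter is integrated, null sets are exchanged by Fubini's theorem.

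### 2.2 Model Assumptions

**Assumption 1.** $X_0$ is deterministic and $\mathbb E\sup_t\|X_t\|_{C^1}^2<\infty$. For each $\xi$ there is a Brownian motion $B^\xi$ of the filtration such that
$$dX_t(\xi)=\beta_t(\xi)\,dt+\sigma_t(\xi)\,dB^\xi_t .$$
The drift satisfies $\sup_{t,\xi}\mathbb E\beta_t(\xi)^2<\infty$, and $t\mapsto\beta_t(\xi)$ is continuous in $L^2$.

**Assumption 2.** The volatility is positive and $(t,\xi)\mapsto\sigma_t(\xi)$ is continuous in $L^2$. For some $\alpha\in(0,\frac12]$ and $C<\infty$,
$$\|\sigma_t(\xi)-\sigma_s(\xi)\|_{L^2}\le C|t-s|^\alpha,\qquad \mathbb E[\sigma_t(\xi)^2+\sigma_t(\xi)^{-\alpha}]\le C .$$

**Assumption 3.** Each $X_I$ has a density $p_I(x)$ that is strictly positive and jointly continuous in $(I,x)$. If $(t,a)\in I$, no time in $I$ exceeds $t$, and $e\in\mathbb R^d\setminus\{0\}$, then the law of the slope $e\cdot\nabla X_t(a)$ given $X_I$ has no atoms.

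We call $X$ *admissible* if it satisfies Assumptions 1–3. The coefficients may depend on the whole path and on unobserved factors. The next assumption is used only in Section 4.3.

**Assumption 4.** The process, the sites, and the family of times and counts are mutually independent. The sites are i.i.d. with an atomless law of full support. For each $k\geq 1$, the law of $(t_1,\dots,t_k)$ on the event $\{n>k,\ J_1=\dots=J_{k-1}=1\}$ charges every non-empty open set of increasing $k$-tuples in $(0,T)$.

Poisson times with a single site per time are an example.

**Definition 2.1.** Two admissible processes *have the same predictor* if, for all $(t,\xi,I)$, their predictors agree for Lebesgue-almost every $x$. A process is a *Gaussian scale mixture* if it has the law of $m+\sqrt\Sigma\,G$. Here $m$ is deterministic, $G$ is a centered Gaussian process on $[0,T]\times\Xi$, and $\Sigma>0$ is a single random variable independent of $G$.

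## 3 Extended Observations

Let $X^0$ and $X^1$ be admissible with the same predictor. We toss a fair coin $\Theta\in\{0,1\}$ at time zero and run $X=X^\Theta$. This process is admissible, and equality of the predictors means that $\mathbb E[X_t(\xi)\mid X_I,\Theta]$ is free of $\Theta$, that is, does not depend on it. We write $\mathbb P_i,\mathbb E_i$ for conditioning on $\Theta=i$. We also adjoin independent standard normal variables $N,N_0,N_1,\dots$, independent of the original space.

Fix $t\in(0,T)$ and a *past* $\mathcal P=\boldsymbol\sigma(X_I)$, where all times in $I$ are smaller than $t$. We abbreviate $X_a=X_t(a)$, $X_S=(X_a)_{a\in S}$ and $V_a=\sigma_t(a)^2$.

**Definition 3.1.** An *extended design* is a $\sigma$-algebra $\mathcal D=\mathcal P\vee\boldsymbol\sigma(X_S,W_1,\dots,W_K)$, where $S\subset\Xi$ is finite and non-empty, $K\geq0$, and
$$W_j=e_j\cdot\nabla X_t(a_j)+\sqrt{V_{a_j}}\,N_j,\qquad a_j\in S,\quad e_j\in\mathbb R^d.$$
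If $e_j=0$, we call $W_j$ a *probe* at $a_j$. If all $W_j$ are probes, we call $\mathcal D$ a *design*.

Since the densities are positive, $\mathbb P_0$ and $\mathbb P_1$ are equivalent on every extended design. For the same reason, for $a\ne b$ and up to null sets,
$$(\mathcal P\vee\boldsymbol\sigma(X_a))\cap(\mathcal P\vee\boldsymbol\sigma(X_b))=\mathcal P. \tag{1}$$

Extended designs are limits of ordinary observations. The regularity estimate in the following proof uses the one-step Euler argument of Fournier & Printems (2010) and Debussche & Romito (2014).

**Lemma 3.2.** For every extended design $\mathcal D$ there are $\sigma$-algebras $\mathcal D^\varepsilon$, generated by finitely many values of $X$ at times at most $t+\varepsilon$, such that $\mathbb E[Y\mid\mathcal D^\varepsilon]\to\mathbb E[Y\mid\mathcal D]$ in law as $\varepsilon\to0$ for every integrable random vector $Y$ on the original space.

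*Proof.* Put $h_0=0$, $h_j=\varepsilon^{K+1-j}$, and
$$W_j^\varepsilon=h_j^{-1/2}\big(X_{t+h_j}(a_j+\sqrt{h_j}\,e_j)-X_t(a_j)\big),\qquad\mathcal D^\varepsilon=\mathcal P\vee\boldsymbol\sigma(X_S,W^\varepsilon).$$
Fix $j$ and write $h=h_j$, $a=a_j$, $e=e_j$ and $\xi=a+\sqrt h\,e$. Let $\nu$ be the law of $W^\varepsilon_j$ given $\mathcal F_{t+h_{j-1}}$, and let $\nu^*=N(e\cdot\nabla X_t(a),V_a)$. We claim that $\mathbb E\|\nu-\nu^*\|\to0$ in total variation.

A subscript $\delta$ denotes convolution with $\phi_{\delta^2}$. Shifting this kernel by $x$ changes it by at most $|x|/\delta$ in $L^1$. Let $N'$ be the standardized increment of $B^\xi$ on $[t+h_{j-1},t+h]$. Since $h_{j-1}/h\le\varepsilon$, Assumptions 1 and 2 give
$$W^\varepsilon_j-e\cdot\nabla X_t(a)-\sigma_t(a)N'\to0\quad\text{in }L^1.$$
Hence $\mathbb E\|\nu_\delta-\nu_\delta^*\|\to0$ for each $\delta>0$.

For $\eta\in(0,\frac12)$ let $r=t+h-\eta h$. In $W^\varepsilon_j$, replace $X_{t+h}(\xi)-X_r(\xi)$ by $\sigma_r(\xi)(B^\xi_{t+h}-B_r^\xi)$. This changes $W_j^\varepsilon$ by at most $C\eta^{1/2+\alpha}$ in $L^1$. Given $\mathcal F_r$, the new variable is Gaussian with variance $\eta\sigma_r(\xi)^2$. The negative moment of $\sigma$ therefore yields
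$$\mathbb E\|\nu_\delta-\nu_{\delta/2}\|\le C\eta^{1/2+\alpha}/\delta+C(\delta/\sqrt\eta)^\alpha .$$
With $\eta=\delta^{2/(1+\alpha)}$, this is at most $C\delta^\gamma$ for some $\gamma>0$. Summing over dyadic scales gives $\mathbb E\|\nu-\nu_\delta\|\le C\delta^\gamma$ uniformly in small $\varepsilon$. Since also $\mathbb E\|\nu^*-\nu^*_\delta\|\to0$ as $\delta\to0$, the claim follows.

Now replace $W^\varepsilon_K,\dots,W_1^\varepsilon$ by $W_K,\dots,W_1$ one at a time. The expected total variation distance between the $\mathcal F_t$-conditional laws of $W^\varepsilon$ and $W$ thus tends to zero. If $Y$ is $\mathcal F_t$-measurable, then both the law of $(X_I,X_S,W^\varepsilon)$ and its $Y$-weighted version converge in total variation, which proves the assertion. For general $Y$, use $\mathbb E[Y\mid\mathcal F_{t+\varepsilon}]\to\mathbb E[Y\mid\mathcal F_t]$ in $L^1$. ∎

Let $\mathcal L=\mathcal L(t,\mathcal P)$ be the closed space of all square-integrable $Y$ on the original space such that
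$$\mathbb E[Y\mid\mathcal D,\Theta]=\mathbb E[Y\mid\mathcal D]\quad\text{for every extended design }\mathcal D.$$
This condition is equivalent to $\mathbb E[Y\Theta\mid\mathcal D]=\mathbb E[Y\mid\mathcal D]\,\mathbb E[\Theta\mid\mathcal D]$, which passes to the limit in Lemma 3.2. So $\mathcal L$ contains $X_{t'}(c)$ for all $t'>t$ and $c\in\Xi$. Being closed, it contains all values and slopes of $X_t$. It also contains the martingale increments after $t$, whose conditional means vanish, and hence the drifts $\beta_t(c)$.

## 4 Identification Guarantees

**Theorem 4.1.** *Two admissible processes $X^0,X^1$ have the same predictor if and only if they have the same law, or they are Gaussian scale mixtures $m+\sqrt{\Sigma^0}\,G$ and $m+\sqrt{\Sigma^1}\,G$ with the same $m$ and $G$.*

In particular, the predictor together with the law of one value $X_t(\xi)$, $t>0$, always determines the law of $X$.

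The "if" part is immediate, because Gaussian conditional means do not change when the covariance is multiplied by a constant. For the converse we work in the setting of Section 3, first at a fixed time and then across time.

### 4.1 Identification at a Fixed Time

**Theorem 4.2.** *There is an event $E=E(t,\mathcal P)\in\mathcal P$ with the following properties.*

*(a) Off $E$, the variables $\Theta$ and $X_t$ are independent given $\mathcal P$.*

*(b) On $E$, there is a random variable $\Sigma>0$ such that, given $(\mathcal P,\Sigma,\Theta)$, the curve $X_t$ is Gaussian, and its mean and its covariance divided by $\Sigma$ are $\mathcal P$-measurable. The laws of $\Sigma$ under $\mathbb P_0(\cdot\mid\mathcal P)$ and $\mathbb P_1(\cdot\mid\mathcal P)$ differ, and so do those of each $X_a$. Moreover $V_a=\Sigma\,\omega_a(X_a)$, where the positive function $\omega_a$ depends only on the past.*

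*(c) On $E$, for $Y\in\mathcal L$ and $S\neq\emptyset$, the regression $\mathbb E[Y\mid\mathcal P,X_S,\Sigma,\Theta]$ is free of $(\Sigma,\Theta)$. It is multi-affine in $X_S$ if $|S|\ge2$.*

The proof needs three lemmas. The first concerns the likelihood of $K$ probes at one site, which is proportional to $\ell_{K,r}(v)=v^{-K/2}e^{-r/v}$ for some $r>0$.

**Lemma 4.3.** Let $\pi_0,\pi_1$ be probability measures on $(0,\infty)$ and let $f_i\in L^1(\pi_i)$. Suppose that $\pi_i(f_i\ell_{K,r})/\pi_i(\ell_{K,r})$ is free of $i$ for all integers $K\ge1$ and almost all $r>0$. Then either $\pi_0=\pi_1$ and $f_0=f_1$, or $f_0$ and $f_1$ are almost surely equal to one common constant.

*Proof.* By continuity in $r$, the finite signed measure $(f_0(v)-f_1(v'))\,\pi_0(dv)\pi_1(dv')$ annihilates every $\ell_{K,r}\otimes\ell_{K,r}$. These functions are positive, vanish at infinity in $(0,\infty)^2$, and span an algebra. They determine $vv'$ and $1/v+1/v'$, so they separate unordered pairs. By the Stone–Weierstrass theorem, the measure annihilates every symmetric function in $C_0((0,\infty)^2)$. Thus
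$$\pi_0(f_0g)\,\pi_1(g)=\pi_0(g)\,\pi_1(f_1g)\qquad\text{for all }g\in C_0(0,\infty).$$
If $\pi_0=\pi_1$, this gives $f_0=f_1$. Otherwise the two linear forms $\pi_0,\pi_1$ are linearly independent. Then $g\mapsto\pi_0(f_0g)$ vanishes on $\ker\pi_0\setminus\ker\pi_1$, which is dense in $\ker\pi_0$. So $f_0$ is constant, and the display shows that $f_1$ is the same constant. ∎

The second lemma says that, for a normal mean with unknown variance, posterior means identify every prior that is not conditionally conjugate. Diaconis & Ylvisaker (1979) prove a related characterization of conjugate priors by linear posterior means.

**Lemma 4.4.** Let $\Pi_0,\Pi_1$ be laws of $(D,V,Y)$, where $V>0$, $D$ and $Y$ are square-integrable, and $D$ has no atoms. Suppose that the conditional means of $D$ and $Y$ given
$$\big(D+\sqrt{uV}N_0,\ \sqrt VN_1,\dots,\sqrt VN_K\big)$$
are the same under both laws, for all $K$ and all rational $u>0$. Then one of the following holds.

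1. $(D,V)$ has the same law under $\Pi_0$ and $\Pi_1$.
2. The laws of $V$ differ, and there are constants $\mu,m,k$ and $\tau>0$ such that, under both laws,
$$D\mid V\sim N(\mu,\tau^2V),\qquad\mathbb E[Y\mid D,V]=m+k(D-\mu).$$

*Proof.* Define
$$p_i(u,y\mid v)=\mathbb E_i[\phi_{uv}(y-D)\mid V=v],\qquad q_i(u,y\mid v)=\mathbb E_i[Y\phi_{uv}(y-D)\mid V=v].$$
Both are analytic in $y$ and solve the heat equation $\partial_u=\frac v2\partial_y^2$. Given $V=v$ and $D+\sqrt{uV}N_0=y$, the mean of $Y$ is $f_i=q_i/p_i$. By Tweedie's formula, the mean of $D$ is $y-ug_i$, where $g_i=-v\,\partial_y\log p_i$.

Let $\pi_i^{u,y}$ be the law of $V$ under $\Pi_i$, reweighted by $p_i(u,y\mid v)\ell_{1,1}(v)$ and normalized. By dominated convergence, the hypothesis extends to all $u>0$, all $y$, and all non-zero values of the probes. So Lemma 4.3 applies to the measures $\pi^{u,y}_i$, both with $f_i$ and with $g_i$.

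Suppose that $\pi_0^{u,y}=\pi_1^{u,y}$ on a non-empty open set of $(u,y)$. Then the laws of $V$ are equivalent, and for almost every $v$ we have $g_0=g_1$ on this set. By analyticity and normalization, $p_0(u,\cdot\mid v)=p_1(u,\cdot\mid v)$ for some $u$. So the conditional laws of $D$ agree, and then the laws of $V$ agree too. This is case 1.

Otherwise the two measures differ on a countable dense set of $(u,y)$. By Lemma 4.3 and continuity, there are functions $g(u,y)$ and $f(u,y)$ such that $g_i=g$ and $f_i=f$ for both $i$ and $\Pi_i$-almost every $v$. At least two distinct values of $v$ occur, since otherwise all $\pi^{u,y}_i$ would be the same point mass. For each of them the heat equation gives
$$\partial_ug+g\,\partial_yg=\tfrac v2\,\partial_y^2g,\qquad\partial_uf+g\,\partial_yf=\tfrac v2\,\partial^2_yf .$$
Hence $g$ and $f$ are affine in $y$.

It follows that $p_i(1,\cdot\mid v)$ is Gaussian with a fixed mean and with variance proportional to $v$. Deconvolving gives $D\mid V\sim N(\mu,\tau^2V)$, and $\tau>0$ because $D$ has no atoms. Choose $m,k$ so that $m+k(D-\mu)$ has the same regression $f(1,\cdot)$ as $Y$. Injectivity of Gaussian convolution then gives the formula for $\mathbb E[Y\mid D,V]$. Finally, $p_i$ is free of $i$, so the laws of $V$ must differ. ∎

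The third lemma is a weak form of the transport equation for the one-point laws of a random field, familiar from turbulence theory (Lundgren, 1967). The *rank* of a random variable without atoms is its distribution function evaluated at the variable itself.

**Lemma 4.5.** Let $(Z_s)_{s\in[s_0,s_1]}$ have $C^1$ paths with $\mathbb E\sup_s|Z'_s|^2<\infty$, and densities $p_s(x)$ that are locally bounded in $(s,x)$. Let $U_s$ be the rank of $Z_s$. For $Y\in L^2$ and $\chi\in C^1_c(0,1)$,
$$\mathbb E[Y\chi(U_{s_1})]-\mathbb E[Y\chi(U_{s_0})]=\int_{s_0}^{s_1}\mathbb E\big[\chi'(U_s)\,p_s(Z_s)\operatorname{Cov}(Y,Z'_s\mid Z_s)\big]\,ds .$$

*Proof.* Let $\Gamma_Y(s,x)=\mathbb E[Y\mathbb 1_{\{Z_s\le x\}}]$, so that $U_s=\Gamma_1(s,Z_s)$. By the chain rule along paths, the distributional derivatives are
$$\partial_x\Gamma_Y=p_s(x)\,\mathbb E[Y\mid Z_s=x],\qquad\partial_s\Gamma_Y=-p_s(x)\,\mathbb E[YZ_s'\mid Z_s=x].$$
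Hence $\partial_s\Gamma_Y\in L^1$, $\partial_x\Gamma_1\in L^\infty_{\rm loc}$, and $\partial_x\Gamma_Y,\partial_s\Gamma_1\in L^2_{\rm loc}$.

For $\psi\in C_c^\infty(s_0,s_1)$, the function $\Phi=\psi(s)\chi(\Gamma_1)$ has compact support by tightness. Mollifying $\Gamma_Y$ and passing to the limit gives
$$\iint(\partial_s\Phi\,\partial_x\Gamma_Y-\partial_x\Phi\,\partial_s\Gamma_Y)\,dx\,ds=0 .$$
After inserting the derivatives, this reads
$$-\int\psi'(s)\,\mathbb E[Y\chi(U_s)]\,ds=\iint\psi\,\chi'(\Gamma_1)\,p_s^2\operatorname{Cov}(Y,Z_s'\mid Z_s=x)\,dx\,ds.$$
Since $U_s$ is continuous in $s$, the claim follows. ∎

**Proof of Theorem 4.2.** For a design $\mathcal D$ with sites $S$, a *new observation* is a value $X_c$ with $c\notin S$, a slope at some $a\in S$, or a further probe at some $a\in S$. Let $U$ be its rank under $\mathbb P(\cdot\mid\mathcal D)$. Together with $\mathcal D$, the rank determines the observation.

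Lemma 4.4 applies under $\mathbb P_i(\cdot\mid\mathcal D)$ to any slope at $a\in S$, to $V_a$, and to any $Y\in\mathcal L$. We call a variable $\Lambda$ *invisible* for $\mathcal D$ if $\mathbb E[Y\mid\mathcal D,\Lambda]=\mathbb E[Y\mid\mathcal D]$ for all $Y\in\mathcal L$.

**Step 1: All new observations are equally informative.** Suppose that

- (i) $\Lambda$ is invisible for $\mathcal D\vee\boldsymbol\sigma(X_c)$, for every $c\notin S$;
- (ii) for each $a\in S$, the law of $(\Lambda,U)$ given $\mathcal D$ is the same for all slopes at $a$ and for a probe at $a$.

We claim that this law is then the same for all new observations.

Let $a\in S$ and $c$ be such that the segment $(a,c]$ avoids $S$, and put $Z_s=X_t(a+s(c-a))$. Given $\mathcal D$, Lemma 4.5 applies on every $[s_0,1]$ with $s_0>0$. Indeed, the conditional densities are locally bounded by Assumption 3, because a probe with value $w\ne0$ has likelihood at most $1/|w|$.

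Since $Z_s'\in\mathcal L$, condition (i) makes the covariance in Lemma 4.5 vanish when $Y$ is a bounded function of $\Lambda$. So the law of $(\Lambda,U_s)$ is constant in $s\in(0,1]$. As $s\to0$, the quotient $(Z_s-X_a)/s$ converges to the slope $Z_0'$. That slope has no atoms, so $U_s$ converges to its rank.

With (ii), this links $X_c$ to the slopes and the probe at $a$. Every $c$ is linked in this way to its nearest site in $S$, and two sites of $S$ with none between them are linked through their midpoint. This proves the claim.

The variable $\Lambda=\Theta$ satisfies (i) by the definition of $\mathcal L$. It satisfies (ii) in both cases of Lemma 4.4.

**Step 2: The event $E$.** Put $\mathcal I(\mathcal D)=\mathbb E[\mathbb P(\Theta=1\mid\mathcal D)^2]$. By Step 1, all new observations increase $\mathcal I$ by the same amount. Fix $b\in S$. We may therefore replace the probes at other sites, and then the values at other sites, one at a time by probes at $b$, without changing $\mathcal I$.

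Apply this after adding $K$ probes at every site of $S$, and let $K\to\infty$. Infinitely many probes at $a$ reveal $V_a$ together with independent noise. Martingale convergence gives
$$\mathcal I\big(\mathcal D\vee\boldsymbol\sigma(V_a:a\in S)\big)=\mathcal I\big(\mathcal P\vee\boldsymbol\sigma(X_b,V_b)\big).$$
These $\sigma$-algebras are nested, so
$$R:=\mathbb P(\Theta=1\mid\mathcal P,X_b,V_b)=\mathbb P(\Theta=1\mid\mathcal D,(V_a)_{a\in S}).$$
In particular, $R$ depends neither on $b$ nor on $\mathcal D$.

Let $E(\mathcal D)=\{\operatorname{Var}(R\mid\mathcal D)>0\}$. At every $a\in S$, case 2 of Lemma 4.4 holds on $E(\mathcal D)$ and case 1 holds off it. On $E(\mathcal D)$, case 2 shows that $V_a$ is invisible for $\mathcal D$, and that $(V_a,U)$ has the same law for slopes and probes at $a$. Both properties pass to $R$, which is a function of $\mathcal D$ and $V_a$. Off $E(\mathcal D)$ they hold for $R$ because it is conditionally constant. As $\mathcal D$ is arbitrary, Step 1 applies to $\Lambda=R$.

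For a probe, the conditional law of $(R,U)$ is equivalent to the product of its marginals. By Step 1, the same holds for every new observation. Adding a value or a probe therefore does not change $E(\mathcal D)$. So $E(\mathcal D)$ is one event $E$ for all designs, and $E\in\mathcal P$ by (1).

Off $E$, the variable $R$ is measurable for every design, hence $\mathcal P$-measurable by (1). Then $\mathbb P(\Theta=1\mid\mathcal P,X_S)=R$ for all $S$, which proves (a). For the rest of the proof we work on $E$.

**Step 3: The ratio $V_a/V_b$ is a function of the past and of $(X_a,X_b)$.** Put $\rho_a=V_a^{-1/2}$. Let $\mathcal D$ be a design on $\{a,b\}$ with at least one probe at each site, so that $\rho_a$ and $\rho_b$ are conditionally integrable.

Under $\mathbb P_i(\cdot\mid\mathcal D)$, a further probe at $a$ has a continuous symmetric density. Its value at zero, the point of rank $\frac12$, is $\mathbb E_i[\rho_a\mid\mathcal D]/\sqrt{2\pi}$. By Step 1, the likelihood ratio between the two labels is the same function of the rank for probes at $a$ and at $b$. Hence
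$$\mathbb E_i[\rho_a\mid\mathcal D]\,/\,\mathbb E_i[\rho_b\mid\mathcal D]\quad\text{is free of }i.$$

This remains true after adding any number of probes at $b$. Apply Lemma 4.3 to the two conditional laws of $V_b$, reweighted by $\rho_b$. These differ, so
$$\mathbb E[\rho_a\mid\mathcal D,\rho_b]=\lambda\rho_b$$
for a $\mathcal D$-measurable $\lambda$. Symmetrically, $\mathbb E[\rho_b\mid\mathcal D,\rho_a]=\lambda'\rho_a$, and taking expectations gives $\lambda\lambda'=1$.

Two integrable variables that are conditional expectations of each other coincide, so $\rho_a=\lambda\rho_b$. Probes change the conditional law of $(V_a,V_b)$ only by a positive density. The ratio is therefore already determined without them.

**Step 4: Conditional laws are Gaussian.** Let $\mathcal D=\mathcal P\vee\boldsymbol\sigma(X_S)$, fix $b\in S$, and write $V=V_b$. In this step everything is conditional on $\mathcal D$. By Step 3 and case 2 of Lemma 4.4, Step 1 applies to $\Lambda=(\Theta,V)$.

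Let $H$ and $h$ be the distribution function and the density of $\sqrt VN$. Since $1/h$ is continuous, $H^{-1}$ is $C^1$. By comparison with a probe at $b$, the score $\zeta=H^{-1}(U)$ of any new observation satisfies
$$\zeta\mid(V,\Theta)\sim N(0,V). \tag{2}$$

Let $c\notin S$, let $a$ be its nearest site in $S$, and define $Z_s$ as in Step 1. Let $\zeta_s$ be the score of $Z_s$ for $s>0$, and let $\zeta_0$ be the score of the slope $Z'_0$. For $Y\in\mathcal L$, put $f_s(z)=\mathbb E[Y\mid\zeta_s=z]$. By Lemma 4.4, $\zeta_0$ is affine in $Z_0'$ and $f_0$ is affine.

For $s>0$, Step 3 and Lemma 4.4 at the moving site show that the means of $Y$ and $Z_s'$ given $(\zeta_s,V)$ are free of $V$. They also show that
$$\operatorname{Cov}(Y,Z'_s\mid\zeta_s,V)=V\kappa_s(\zeta_s)$$
for some function $\kappa_s$. Define $k_s$ by $k_s(\zeta_s)=\kappa_s(\zeta_s)p_s(Z_s)/h(\zeta_s)$, and let $A_s=\int_s^1k_r\,dr$. This function is locally integrable, because $\mathbb E|V\kappa_r(\zeta_r)|$ is bounded in $r$ and $z\mapsto\mathbb E[V\phi_V(z)]$ is locally bounded away from zero.

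Apply Lemma 4.5 to $\psi(V)Y$ and $\chi=\varphi\circ H^{-1}$, where $\psi$ is bounded and $\varphi\in C_c^\infty(\mathbb R)$. By (2), and since $\psi$ is arbitrary, for almost every value $v$ of $V$,
$$\int(f_1-f_s)\,\varphi\,\phi_v\,dz=v\int A_s\,\varphi'\,\phi_v\,dz .$$
In the sense of distributions, this says
$$f_1-f_s=zA_s-vA_s'.$$
On $E$ the variable $V$ is not degenerate, so the identity holds for two different values of $v$. Hence $A_s'=0$, and $f_1-f_s$ is a multiple of $z$.

For bounded continuous $\varphi$ with $\mathbb E[\zeta\varphi(\zeta)]=0$, we obtain as $s\to0$
$$\mathbb E[f_1(\zeta)\varphi(\zeta)]=\mathbb E[Y\varphi(\zeta_s)]\to\mathbb E[f_0(\zeta)\varphi(\zeta)].$$
So $f_1-f_0$ is also a multiple of $z$, and $f_1$ is affine. The choice $Y=X_c$ shows that $X_c$ itself is affine in $\zeta_1$. We conclude that
$$X_c\mid(\mathcal P,X_S,V_b,\Theta)\sim N\big(m_{c|S}(X_S),\,V_b\,s^2_{c|S}(X_S)\big), \tag{3}$$
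where $m_{c|S}$ and $s_{c|S}>0$ may also depend on the past. Moreover, $\mathbb E[Y\mid\mathcal P,X_S,X_c]$ is affine in $X_c$ for every $Y\in\mathcal L$.

**Step 5: The joint law.** We condition on $\mathcal P$. Let $a\in S\setminus\{b\}$ and $S^-=S\setminus\{a\}$. By (3), the density of $(X_a,X_c)$ given $X_{S^-}$ and $V_b=v$ has the form
$$\big(2\pi v\,s_{a|S^-}\,s_{c|S}\big)^{-1}e^{-Q/v},$$
with $Q$ free of $v$. The same density is obtained with the roles of $a$ and $c$ exchanged. Comparing the two expressions at two values of $v$ gives
$$s_{a|S^-}\,s_{c|S}=s_{c|S^-}\,s_{a|S^-\cup\{c\}}.$$
Thus $s_{c|S}$ does not depend on $x_a$, and so it depends on $x_b$ only.

By Step 3, the variance in (3) is the same random variable for every choice of $b\in S$. For each such $b$, it equals $V_b$ times a function of $X_b$. If $S$ and $S'$ share two sites, (1) therefore shows that the ratio of the variances for $(c,S)$ and $(c',S')$ is constant. Passing through unions, all these variances with $|S|\ge2$ are constant multiples of one variable $\Sigma$. This also gives $V_b=\Sigma\,\omega_b(X_b)$ for every $b$.

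Once $X_b$ is given, conditioning on $V_b$ is thus the same as conditioning on $\Sigma$. Part (c) now follows from Step 4 and the invisibility of $(\Theta,V_b)$. Here we use that a measurable function that is almost everywhere affine in each variable agrees almost everywhere with a multi-affine polynomial, by interpolation on a generic grid.

Now condition also on $(\Sigma,\Theta)$. By (3), every $X_S$ has a positive density $p$. For $|S|\ge3$, the law of each coordinate given the others is Gaussian, with mean free of $(\Sigma,\Theta)$ and variance a constant multiple of $\Sigma$. Hence, up to an additive constant,
$$\Sigma\log p(x)=-\sum_{a\in S}\lambda_ax_a^2+M(x),$$
where $M$ is multi-affine and the right side is free of $(\Sigma,\Theta)$.

A non-zero homogeneous multi-affine polynomial of positive degree is positive on some open cone. Integrability of $p$ therefore forces $\deg M\le2$. So $X_t$ is Gaussian as stated in (b).

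If the two laws of $\Sigma$ agreed, $(X_b,V_b)$ would be independent of $\Theta$, contrary to the definition of $E$. So they differ. By uniqueness of Laplace transforms, the laws of $X_a$ differ as well. ∎

### 4.2 Identification Across Time

**Proof of Theorem 4.1.** We show that the event $E(t,\mathcal P)$ occurs either never or always. In the second case we show that $\Sigma$ is constant in time and that $X$ is jointly Gaussian given $\Sigma$.

**Step 1: The dynamics on $E$.** Fix $t$, $\mathcal P$ and $a$, and work on $E(t,\mathcal P)$. Let $\mathcal D$ be either $\mathcal P$ or $\mathcal P\vee\boldsymbol\sigma(X_b)$ with $b\ne a$. Put
$$Z_s=X_s(a)-\mathbb E[X_s(a)\mid\mathcal D],\qquad\tilde\beta=\beta_t(a)-\mathbb E[\beta_t(a)\mid\mathcal D].$$

The laws of $X_t(a)$ under the two measures $\mathbb P_i(\cdot\mid\mathcal D)$ differ. By continuity of paths, so do those of $X_{t+1/j}(a)$ for all large $j$. Theorem 4.2, applied at time $t+1/j$ with past $\mathcal D$, shows that $Z_{t+1/j}$ is then symmetric under both measures. So is $Z_t$. Apply Itô's formula, multiply by $j$ and let $j\to\infty$. This yields
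$$\mathbb E\big[\varphi'(Z_t)\tilde\beta+\tfrac12\varphi''(Z_t)\,\Sigma\,\omega_a(X_a)\,\big|\,\mathcal D,\Theta\big]=0\qquad\text{for odd }\varphi\in C_c^\infty. \tag{4}$$

First take $\mathcal D=\mathcal P\vee\boldsymbol\sigma(X_b)$. By Theorem 4.2(c), the regression of $\tilde\beta$ on $Z_t$ is linear, so the first term of (4) vanishes by symmetry. The second term has the form
$$\int\varphi''(z)\,\omega_a(\mu+z)\,w(z)\,dz,$$
where $\mu=\mathbb E[X_a\mid\mathcal D]$ and $w$ is even and positive. The odd part of $\omega_a(\mu+\cdot)w$ is thus integrable with zero second derivative, and so it vanishes. In other words, $\omega_a$ is symmetric about $\mu$.

The covariance of $X_t$ is continuous, so some $b$ from a countable dense set is correlated with $a$. For such $b$, the law of $\mu$ given $\mathcal P$ is equivalent to Lebesgue measure. A function that is symmetric about almost every point is constant. Hence $\omega_a$ is constant.

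Next take $\mathcal D=\mathcal P$. Now the second term of (4) vanishes by symmetry, so the regression of $\tilde\beta$ on $Z_t$ is odd. By Theorem 4.2(c) and the tower property, this regression is a polynomial of degree at most two that is free of $\Theta$. It is therefore linear. Gaussian integration by parts gives a $\mathcal P$-measurable $\gamma_t$ such that, for all $\varphi\in C^2$ with bounded second derivative,
$$\mathbb E\big[\varphi'(Z_t)\tilde\beta+\tfrac12\varphi''(Z_t)V_a\,\big|\,\mathcal P,\Theta\big]=\gamma_t\,\mathbb E[Z_t\varphi'(Z_t)\mid\mathcal P,\Theta]. \tag{5}$$

**Step 2: The event $E$ occurs never or always.** Let $\tau$ be the last time in $\mathcal P$, and let $a$ be a site that does not occur in $\mathcal P$. Consider the interval $\mathcal T=[\tau,T)$, or $\mathcal T=(0,T)$ if the past is empty. With $\mathcal D=\mathcal P$, the function $s_t^2=\mathbb E[Z_t^2\mid\mathcal P]$ is positive and absolutely continuous on $\mathcal T$.

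Let $O\subset\mathcal T$ be the set of $t$ at which the two conditional laws of $Z_t/s_t$ differ. It is relatively open. For each fixed $t>\tau$, Theorem 4.2 gives $\{t\in O\}=E(t,\mathcal P)$ almost surely. Hence (5) holds for almost every $t\in O$.

The choice $\varphi(z)=z^2$ gives $\gamma_t=\dot s_t/s_t$. By Itô's formula and (5), the function $t\mapsto\mathbb E[\varphi(Z_t/s_t)\mid\mathcal P,\Theta]$ then has derivative zero almost everywhere on $O$. Both laws of $Z_t/s_t$ are therefore constant on each component of $O$. By continuity, they still differ at any endpoint of such a component that lies in $\mathcal T$. So $O$ is empty or all of $\mathcal T$.

Thus $E(t,\mathcal P)$ does not depend on $t$. For a non-empty past it equals $E(\tau,\mathcal P^-)$, where $\mathcal P^-$ omits the observations at time $\tau$. By induction, all these events equal the one for the empty past, which has probability zero or one.

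If the probability is zero, Theorem 4.2(a), applied successively in time, shows that $X^0$ and $X^1$ have the same law. From now on we assume that it is one.

**Step 3: The scale is constant in time.** Write $V_t=\sigma_t(a)^2$. Since $\omega_a$ is constant, we may take $\Sigma=V_t/\mathbb E[V_t\mid\mathcal P]$ in Theorem 4.2, for any site $a$. By Step 2, the law of this variable given $(\mathcal P,\Theta)$ is the same for all $t>\tau$. Consequently, for $s,t>\tau$,
$$\mathbb E[\log V_t-\log V_s\mid\mathcal P,\Theta]\ \text{ is free of }\Theta,\qquad\operatorname{Var}(\log V_t\mid\mathcal P,\Theta)=\operatorname{Var}(\log V_s\mid\mathcal P,\Theta). \tag{6}$$
By Assumption 2, $\log V_t$ is continuous in $L^2$, so (6) extends to $s=\tau$.

Fix $0<s<t<T$ and put $L=\log V_t-\log V_s$. By (6) and Lemma 3.2, the variable $\log V_t-\log V_{s'}$ lies in the space $\mathcal L$ at time $s$ with empty past, for every $s'\in(s,T)$. Hence so does $L$.

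By Theorem 4.2(c), $L$ is uncorrelated with $\log V_s$ given $(X_s(b),\Theta)$. The equality of variances in (6) then forces
$$\operatorname{Var}(L\mid X_s(b),\Theta)=0.$$
Its conditional mean is free of $\Theta$, so $L$ is a function of $X_s(b)$ for every $b$. By (1), $L$ is constant.

Thus $\Sigma:=\sigma_t(a)^2/\mathbb E[\sigma_t(a)^2]$ depends neither on $t$ nor on $a$. This single variable can be used in Theorem 4.2 for every time and every past.

**Step 4: Joint Gaussianity.** We prove the following by induction on $j$. For any past $\mathcal P$, the curves at $j$ later times are jointly Gaussian given $(\mathcal P,\Sigma,\Theta)$, and their mean and their covariance divided by $\Sigma$ are $\mathcal P$-measurable. The case $j=1$ is Theorem 4.2(b).

Let $t$ be the first of $j+1$ times, and let $Z$ be a linear combination of values at the other $j$ times. For $|S|\ge2$, the regression $\mathbb E[Z\mid\mathcal P,X_S,\Sigma,\Theta]$ is a polynomial in $X_S$ with $\mathcal P$-measurable coefficients, by Theorem 4.2(c). Given $(\mathcal P,\Sigma,\Theta)$, the variable $Z$ is Gaussian, so this polynomial has all exponential moments. A polynomial of a non-degenerate Gaussian vector with this property is affine.

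By martingale convergence, $\bar Z=\mathbb E[Z\mid\mathcal P,X_t,\Sigma,\Theta]$ is a limit of such affine functions. Given $(\mathcal P,\Sigma,\Theta)$, it is therefore jointly Gaussian with the variables of any extended design $\mathcal D$, again with $\mathcal P$-measurable mean and covariance divided by $\Sigma$. In particular, $\operatorname{Var}(\bar Z\mid\mathcal D,\Theta)/\mathbb E[\Sigma\mid\mathcal D,\Theta]$ is $\mathcal P$-measurable.

By the induction hypothesis with past $\mathcal D^\varepsilon$, the ratio $\operatorname{Var}(Z\mid\mathcal D^\varepsilon,\Theta)/\mathbb E[\Sigma\mid\mathcal D^\varepsilon,\Theta]$ is free of $\Theta$. After clearing denominators, this is a polynomial identity between conditional expectations given $\mathcal D^\varepsilon$. It passes to $\mathcal D$ by Lemma 3.2. Subtracting the ratio for $\bar Z$, we find that
$$\mathbb E_i[(Z-\bar Z)^2\mid\mathcal D]\,/\,\mathbb E_i[\Sigma\mid\mathcal D]\quad\text{is free of }i$$
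for every extended design.

Add probes and apply Lemma 4.3 to the two conditional laws of $\Sigma$, reweighted by $\Sigma$. These laws differ, because the likelihood of the data given $(\mathcal P,\Sigma)$ is positive and free of $\Theta$. For $Y=(Z-\bar Z)^2/\Sigma$, we conclude that $\mathbb E[Y\mid\mathcal D,\Sigma,\Theta]$ is $\mathcal D$-measurable. Also $Y\in L^2$, since $(Z-\mathbb EZ)/\sqrt\Sigma$ is a sum of Gaussian variables. Hence $Y\in\mathcal L$.

By Theorem 4.2(c), the regression of $Y$ on $X_S$ is multi-affine. It is also non-negative, and so it does not depend on $X_S$. Given $(\mathcal P,X_S,\Sigma,\Theta)$, the variable $Z$ is Gaussian by the induction hypothesis. We have shown that its mean is affine in $X_S$ and that its variance is a $\mathcal P$-measurable multiple of $\Sigma$. So $(X_S,Z)$ is jointly Gaussian in the required form, which completes the induction.

Finally, take the empty past and $m=\mathbb EX$. Then $G=(X-m)/\sqrt\Sigma$ is a centered Gaussian process independent of $(\Sigma,\Theta)$. ∎

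### 4.3 Consequences for the O-NJ-ODE

**Corollary 4.6.** *Let $X^0$ be admissible and not a Gaussian scale mixture, and let Assumption 4 hold. Evaluate all predictors on the observations of $X^0$.*

*(i) Every admissible $X^1$ with a different law satisfies $\Psi(F^1)>\Psi(F^0)$.*

*(ii) Let $(X^\vartheta)$ be admissible processes indexed by a compact metric space, with laws that are weakly continuous and predictors that are pointwise continuous in $\vartheta$. Let $Y^m$ be forecasts, for instance trained O-NJ-ODEs, with $d_k(Y^m,F^0)\to0$ for all $k$. If $d_k(Y^m,F^{\vartheta_m})\to0$ for all $k$, then $X^{\vartheta_m}\to X^0$ in law.*

*Proof.* Suppose that $d_k(F^0,F^1)=0$ for all $k$. By Assumption 4, the predictors agree for almost every $x$ on a dense set of $(t,\xi,I)$ of each size. Agreement at $(t,\xi,I)$ is equivalent to
$$\mathbb E\big[X^1_t(\xi)\,\varphi(X^1_I)\big]=\mathbb E\big[X^0_t(\xi)\,(\varphi\, p^1_I/p_I^0)(X^0_I)\big]\qquad\text{for all }\varphi\in C_c .$$
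Both sides are continuous in $(t,\xi,I)$. So the processes have the same predictor, and by Theorem 4.1 the same law.

For (i), orthogonality shows that $\Psi(F^1)-\Psi(F^0)$ is the mean squared difference of the two predictors, with the weights of $\Psi$. It can vanish only if all $d_k(F^0,F^1)$ do.

For (ii), Fatou's lemma gives $d_k(F^\vartheta,F^0)=0$ for all $k$ at every limit point $\vartheta$ of $(\vartheta_m)$. So $X^\vartheta$ has the law of $X^0$. ∎

## 5 Examples

**Admissible processes.** Let $B$ be the $C^1(\overline\Xi)$-valued Wiener process with covariance $(s\wedge t)e^{-|\xi-\xi'|^2}$. Let $Y$ satisfy Assumptions 1 and 2, except that its volatility may vanish and needs no negative moment. Let $\nu$ be a continuous positive scalar process that is Hölder continuous in $L^2$, and assume that $\inf_t\nu_t$ has all negative moments. If $(Y,\nu)$ is defined on a filtered space independent of $B$, then
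$$X_t=Y_t+\int_0^t\nu_s\,dB_s$$
is admissible. Indeed, given $(Y,\nu)$ it is Gaussian, with covariance at least $(\inf\nu)^2$ times that of $B$. The values and the slope in Assumption 3 are jointly non-degenerate for $B$, so that assumption follows by dominated convergence. Any such model $Y$, with arbitrary path dependence or leverage, thus becomes admissible after an arbitrarily small perturbation.

**Stochastic volatility.** For $Y=0$ the process is a martingale. If whole curves were observed, its predictor would be the last observed curve, whatever $\nu$ is. With point observations, Theorem 4.1 shows that the predictor determines the law of $X$, and hence that of the entire volatility path $\nu$. The only exception is a volatility that is a random constant times a deterministic function.

**The role of the assumptions.** The process $W_t\cos\xi$ in the experiments of Krach et al. (2026) has rank one and violates Assumption 3. It is not identified, since $M_t\cos\xi$ has the same predictor for every martingale $M$ started at zero. Connectedness of $\Xi$ is also needed. Independent Wiener fields on two separated intervals can be rescaled separately without changing the predictor.

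## 6 Conclusion

For admissible function-valued processes, the conditional mean given point observations determines the law, except for the mixing law of a Gaussian scale mixture. The target of the O-NJ-ODE therefore already encodes all conditional variances, quantiles and volatility dynamics. Its squared-error objective is enough, in principle, to calibrate a generative model.

The result is an exact identification theorem and gives no rate. The finer features of the law may affect the loss only weakly: for a class of non-Gaussian fields, Bevilacqua & Araya (2026) show that linear prediction is asymptotically as accurate as the conditional mean under dense observation. Quantitative stability remains open, as do the cases of vector-valued curves, spatially rough curves and jumps.
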